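\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ADL}{\mathrm{ADL}}
\newcommand{\tO}{\tilde O}
\newcommand{\inner}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Approximate Description Length and\\ Covering Numbers in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely and Katzhendler showed that when the output dimension is high, no single norm makes covering numbers equivalent to Approximate Description Length (ADL). We determine how much the covering numbers of all norms together say about ADL.

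We construct two classes of functions into the unit ball of $\reals^d$ whose covering numbers agree up to a factor of $2$ for every norm, every sample size and every scale. The first has ADL $O(\log d)$. The second has ADL $\tilde\Omega(d)$ under the original definition of Daniely and Granot, and $\tilde\Omega(\sqrt d)$ under the relaxed definition of Daniely and Katzhendler. We prove that both exponents are optimal. We also show that the multidimensional generalization bound stated for the relaxed definition is false, and find the correct dependence on $d$.
\end{abstract}

\section{Introduction}

Approximate Description Length counts the bits needed to send an unbiased, low variance estimate of a function. Daniely and Granot \cite{DG19,DG24} introduced it to analyze norm-bounded neural networks, and obtained sample complexity bounds that earlier covering arguments had missed. The method passes through the hidden layers of the network, so its behavior on vector-valued classes matters even when the final output is a single number.

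Daniely and Katzhendler \cite{DK} asked whether ADL is a covering number in another form. Working with a relaxed definition, they showed that for real-valued classes it nearly is. For vector-valued classes one must choose a norm on the outputs, and they proved that no choice works. If ADL controls the covering numbers of a norm, then some subset of $\reals^d$, built from that norm, has small covering numbers and ADL of order about $d^{1/4}$.

This argument treats one norm at a time. Its hard set is a rotated cube, whose complexity is visible as soon as we switch to the Euclidean norm. It therefore leaves open that ADL can be recovered by taking a supremum over a family of norms, by fitting the norm to the class, or by combining several norms and scales in some other way.

We rule out all of these at once. We add random functions to a class of small ADL so that the ADL grows polynomially in $d$, while no log-covering number grows by more than one bit. We then prove matching upper bounds. For classes with values in the unit ball, covering numbers determine the relaxed ADL up to a factor of $\tilde\Theta(\sqrt d)$, and the original ADL up to a factor of $\tilde\Theta(d)$. The latter factor is already achieved by looking at each output coordinate separately.

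\subsection{Notation}
Logarithms are in base $2$, and $\lesssim$ hides a universal constant. The notation $\tO$ hides powers of $\log(2dm)$, where $d$ is the output dimension and $m$ is the sample size. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. The closed Euclidean ball of radius $r$ around $0\in\reals^d$ is $\ball(r)$, and $\ball=\ball(1)$.

\subsection{Covering Numbers and Gaussian Measure}

\begin{definition}[Covering number]
Let $\HH\subset(\reals^d)^\XX$ and let $\|\cdot\|_L$ be a norm or a seminorm on $\reals^d$. For a finite nonempty $A\subset\XX$ put $\|h\|_{L,A}=(\E_{x\in A}\|h(x)\|_L^2)^{1/2}$, where $x$ is uniform. Let $\NN_L(\HH,A,\varepsilon)$ be the least number of closed $\|\cdot\|_{L,A}$-balls of radius $\varepsilon$, with arbitrary centers, that cover $\HH$. Finally, $\NN_L(\HH,m,\varepsilon)=\sup_{|A|\le m}\NN_L(\HH,A,\varepsilon)$.
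\end{definition}

We bound covering numbers from below by the usual volume count in the Hamming cube.

\begin{lemma}\label{lem:count}
Let $(h_\sigma)_{\sigma\in[p]^A}$ satisfy $\|h_\sigma(x)-h_\tau(x)\|_L\ge8\varepsilon$ whenever $\sigma_x\ne\tau_x$. Then $\NN_L(\{h_\sigma\},A,\varepsilon)\ge p^{|A|/2}$.
\end{lemma}
\begin{proof}
Assume $p\ge2$ and consider a ball with center $c$. For each $x$, all $\sigma$ with $\|h_\sigma(x)-c(x)\|_L<4\varepsilon$ have the same symbol $\sigma_x$. If $h_\sigma$ is in the ball, this inequality fails on at most $|A|/16$ points. There are at most $2^{0.34|A|}$ subsets of $A$ of at most that size. So the ball contains at most $2^{0.34|A|}p^{|A|/16}\le p^{|A|/2}$ of the functions.
\end{proof}

Let $\gamma$ be the centered Gaussian measure on $\reals^d$ with covariance $I/d$. Recall that $\gamma(\ball(2))\ge1-e^{-d/2}$. We use two classical inequalities.

\begin{lemma}[\cite{Anderson,Maurey}]\label{lem:gauss}
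\leavevmode
\begin{enumerate}
\item If $\Lambda\subset\reals^d$ is convex and symmetric, then $\gamma(z+\Lambda)\le\gamma(\Lambda)$ for all $z$.
\item If $g$ is a centered Gaussian vector of any dimension with covariance $I/d$, and $S$ is a closed set of positive measure, then
\[
\Pr\big(\mathrm{dist}(g,S)>r\big)\le \frac{e^{-dr^2/4}}{\Pr(g\in S)}.
\]
\end{enumerate}
\end{lemma}

\subsection{Approximate Description Length}

\begin{definition}[Compressor]
A compressor for $\HH$ on a finite set $A$ assigns a function $v_w:A\to\reals^d$ to every binary string $w$, and a random string $w(h)$ to every $h\in\HH$, so that $\hat h=v_{w(h)}$ satisfies $\E\hat h(x)=h(x)$ for all $x\in A$. Its \emph{length} is $\sup_h\E|w(h)|$. Its \emph{pointwise variance}, and its \emph{averaged variance} under a distribution $\DD$ on $A$, are respectively
\[
\sup_{h,\,\|u\|=1}\ \max_{x\in A}\ \E\inner{u,\hat h(x)-h(x)}^2
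\quad\text{and}\quad
\sup_{h,\,\|u\|=1}\ \E_{x\sim\DD}\,\E\inner{u,\hat h(x)-h(x)}^2 .
\]
\end{definition}

\begin{definition}[ADL]
$\ADL(\HH,m)$ is the infimum of all $b$ such that, for every $A$ of size at most $m$ and every distribution on $A$, there is a compressor of length at most $b$ and averaged variance at most $1$. We define $\ADL^*(\HH,m)$ in the same way with pointwise variance. We omit $m$ when $m=|\XX|$.
\end{definition}

Thus $\ADL$ is the relaxed notion of \cite{DK}, and $\ADL^*$ is the original notion of \cite{DG19}, with expected length as in \cite{DG24}. Clearly $\ADL\le\ADL^*$.

Strings of lengths $b_1,\ldots,b_k$ can be joined into one uniquely decodable string of length $2\sum_i(b_i+1)$. We will often use the following two operations on a compressor of length $b$.
\begin{itemize}
\item \emph{Averaging} $k$ independent copies divides both variances by $k$ and gives length at most $2k(b+1)$.
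\item \emph{Thinning at rate $q$} outputs $\hat h/q$ with probability $q$, and $0$ otherwise. It keeps the mean, divides second moments by $q$, and gives length at most $qb+1$.
\end{itemize}
We also need the random sketch of Daniely and Granot.

\begin{lemma}[{\cite[Section 3.1]{DG19}}]\label{lem:sketch}
For all integers $D,k\ge1$, every $z\in\reals^D$ with $\|z\|\le1$ has a random encoding by $O(k\log(2D))$ bits whose decoding $\hat z$ satisfies $\E\hat z=z$ and $\mathrm{Cov}(\hat z)\preceq I/k$.
\end{lemma}
We call $\hat z$ a \emph{$k$-sketch} of $z$. It is an average of $3k$ of the basic sketches of \cite{DG19}. A matrix is sketched as the vector of its entries.

\subsection{Our Contribution: ADL vs All Covering Numbers}

Our main result gives two classes that covering numbers cannot tell apart.

\begin{theorem}\label{thm:main}
For every sufficiently large $d$ and every integer $1\le n\le d$ there are classes $\HH\subset\HH'\subset\ball^\XX$, with $|\XX|=nd$, such that for every norm $\|\cdot\|_L$ on $\reals^d$, every $m$ and every $\varepsilon>0$,
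\begin{equation}\label{eq:twins}
\NN_L(\HH,m,\varepsilon)\le\NN_L(\HH',m,\varepsilon)\le2\,\NN_L(\HH,m,\varepsilon).
\end{equation}
Yet $\ADL(\HH)\le\ADL^*(\HH)\lesssim n\log d$, while
\[
\ADL(\HH')\gtrsim\frac{\sqrt{nd}}{\log^2d}
\qquad\text{and}\qquad
\ADL^*(\HH')\gtrsim\frac{nd}{\log^2d}.
\]
\end{theorem}

The closest earlier result is \cite[Theorem 1.15]{DK}. There the class is chosen after the norm, the norm must satisfy an inequality with ADL, and the gap is about $d^{1/4}$. Here the norm is arbitrary and may be chosen after the classes. With $n=1$ the gaps are $\sqrt d/\log^3d$ and $d/\log^3d$. Unlike the examples of \cite{DK}, ours have more than one point in the domain.

The next theorem shows that the gaps cannot be enlarged. For a matrix $Y$ with $d$ columns let $\|z\|_Y=\|Yz\|$, and define
\[
\kappa(\HH,m)=1+\sup_{\|Y\|_F\le1}\ \sup_{0<\varepsilon\le1}\ \varepsilon^2\log\NN_Y(\HH,m,\varepsilon).
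\]
The supremum is the same if we require $\|\cdot\|_Y$ to be a norm: append the rows of $\theta I$ to $Y$, normalize, and let $\theta\to0$.

\begin{theorem}\label{thm:upper}
Let $\HH\subset\ball^\XX$ and $\kappa=\kappa(\HH,m)$. Then $\kappa\lesssim1+\ADL(\HH,m)$, and
\[
\ADL(\HH,m)\le\tO\big(\kappa+\sqrt{\kappa d}\big),
\qquad
\ADL^*(\HH,m)\le\tO(\kappa d).
\]
\end{theorem}

If two classes with values in $\ball$ satisfy \eqref{eq:twins}, then their values of $\kappa$ differ by at most $1$. So if $\ADL(\HH,m)\le n$ for some $n\ge1$, then $\ADL(\HH',m)\le\tO(n+\sqrt{nd})$ and $\ADL^*(\HH',m)\le\tO(nd)$. Hence Theorem \ref{thm:main} is optimal up to logarithms for every $n\le d$. Once $\kappa\ge d$, covering numbers do characterize the relaxed ADL up to logarithms. These optimality statements concern classes with values in $\ball$, and we make no such claim for larger ranges.

The two definitions also differ in what they guarantee for learning. Theorem 1.10 of \cite{DK} asserts that a relaxed ADL of $n$ implies $\log\NN_\infty(\HH,m,\varepsilon)\lesssim n\log(dm)/\varepsilon^2$, where $\NN_\infty$ refers to $\|\cdot\|_\infty$. It deduces uniform convergence at rate $\tO(\sqrt{n/m})$ for bounded losses that are Lipschitz in that norm. Both assertions fail.

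\begin{theorem}\label{thm:learn}
Every $\HH\subset(\reals^d)^\XX$ satisfies, for $0<\varepsilon\le1$,
\[
\log\NN_\infty(\HH,m,\varepsilon)\lesssim\frac{d\,(1+\ADL(\HH,m))}{\varepsilon^2}.
\]
Conversely, for all $n,d\ge1$ there is $\HH\subset\ball^\XX$ with $|\XX|=nd$, $\ADL(\HH)\lesssim n$ and $\log\NN_\infty(\HH,nd,1/8)\ge nd/2$. Moreover, take the loss $\min(1,\|h(x)\|_\infty)$ and the uniform distribution on $\XX$. For every sample of size at most $nd/2$, some $h\in\HH$ has empirical loss $0$ and expected loss at least $1/2$.
\end{theorem}

This does not affect the bounds of \cite{DG19}, which concern $\ADL^*$. Nor does it affect the use of Theorem 1.10 in Section 4 of \cite{DK}, where the domain is one point and the two definitions coincide.

Several of our tools have precedents. Thinning the increments of a chain is randomized multilevel estimation \cite{RG}, and it was applied to ADL in \cite{DK,DG24}. Random well separated outputs were used in \cite{DG24,MS} to bound from below the sample complexity of vector-valued linear classes composed with Lipschitz maps. Lemma \ref{lem:small} is a finite-dimensional form of the iteration that relates metric entropy to small ball probabilities \cite{KL,LL}. Lemma \ref{lem:hard} uses the union bound that relates code lengths to Gaussian suprema (see \cite{CR}). Lemma \ref{lem:rows} is in the spirit of adaptive sampling for low rank approximation \cite{DRVW}.

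\section{Proof of the Learnability Theorem}

\subsection{From Compressors to Covers}
The argument of \cite[Theorem 1.9]{DK} applies to every $\|\cdot\|_Y$.

\begin{lemma}\label{lem:kappa}
Every $\HH\subset(\reals^d)^\XX$ satisfies $\kappa(\HH,m)\lesssim1+\ADL(\HH,m)$.
\end{lemma}
\begin{proof}
Take a compressor of length $b$ and averaged variance at most $1$ under the uniform distribution on $A$. Summing over the rows of $Y$ gives $\E\|\hat h-h\|_{Y,A}^2\le\|Y\|_F^2\le1$. Average $k=\lceil4/\varepsilon^2\rceil$ copies. By Markov's inequality, for every $h$ some outcome has error at most $\varepsilon$ and length at most $4k(b+1)$. The decodings of all strings of at most this length form an $\varepsilon$-cover.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}}
The proof in \cite{DK} takes coordinatewise medians, which requires control of the variance of all coordinates at the same point. In our example each point has one very noisy coordinate, but each coordinate is noisy on a small part of the domain only.

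\begin{proof}
The upper bound is Lemma \ref{lem:kappa} with $Y=I/\sqrt d$ at scale $\varepsilon/\sqrt d$.

For the example, let $\XX=[d]\times[n]$ and $h_\sigma(i,j)=\sigma_{ij}e_i$ for $\sigma\in\{0,1\}^\XX$. Lemma \ref{lem:count} gives the covering bound. Given a sample, take $\sigma$ to be $0$ on the sample and $1$ elsewhere. This gives the statement about the loss.

It remains to compress the class under a given distribution $\DD$. Let $p_i$ be the mass of $\{i\}\times[n]$, let $p_i'=(p_i+1/d)/2$, and for $t\ge0$ let
\[
I_t=\{i:2^{-t-1}<p'_i\le2^{-t}\}.
\]
Draw $t$ with probability $2^{-t-1}$. Send $t$ in unary, followed by the restriction of $\sigma$ to $I_t\times[n]$. The decoder outputs $2^{t+1}h_\sigma$ on $I_t\times[n]$ and $0$ elsewhere. This is unbiased, and its expected length is
\[
\sum_t2^{-t-1}(t+1+n|I_t|)\le2+n\sum_ip'_i=n+2 .
\]
For a unit vector $u$,
\[
\E_{x\sim\DD}\E\inner{u,\hat h(x)}^2\le\sum_t\sum_{i\in I_t}p_i2^{t+1}u_i^2\le4 .
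\]
Averaging four copies completes the proof.
\end{proof}

\section{Two Classes with the Same Covering Numbers}

Throughout this section $d$ is large, $1\le n\le d$, and
\[
M=nd,\qquad \XX=[M],\qquad N=2^{\lfloor M/2\rfloor},\qquad R=640(\log d+2).
\]
``With high probability'' means with probability tending to $1$ as $d\to\infty$, uniformly in $n$. The easy class is the symmetric convex set
\[
\FF=\Big\{f\in\ball^\XX:\ \sum_{x\in\XX}\|f(x)\|^2\le n\Big\}.
\]
Draw functions $g_1,\ldots,g_N:\XX\to\reals^d$ whose values are all independent with law $\gamma$. Let $\GG$ consist of those $g_s$ that take all their values in $\ball(2)$. We will show that $\GG$ is no harder to cover than $R\FF$ in any norm, and that it is hard to compress.

\subsection{Covering the Random Class}

\begin{theorem}\label{thm:dom}
With high probability, $\NN_L(\GG,m,\varepsilon)\le\NN_L(R\FF,m,\varepsilon)$ for all norms $\|\cdot\|_L$, all $m$ and all $\varepsilon>0$.
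\end{theorem}

The proof has three steps. If $R\FF$ needs $N$ balls there is nothing to prove, and otherwise we show that the unit ball of the norm has fairly large Gaussian measure. Concentration then puts a typical $g_s$ close to $4\FF$. Finally, a norm chosen after seeing $\GG$ can make some of the $g_s$ atypical, but we show that it can do so for many of them only by making the covering number of $R\FF$ even larger.

Rescaling the norm lets us take $\varepsilon=1$. Given the norm, let $P(r)$ be the largest number of points of $\ball(r)$ with pairwise $L$-distances at least $8$. By maximality, $\ball(r)$ is covered by $P(r)$ $L$-balls of radius $8$.

\begin{lemma}\label{lem:small}
Let $1\le q\le d$ be an integer, and suppose that $P(R/\sqrt i)\le2^{d/i}$ for $i=1,\ldots,q$. Then $\gamma(\{z:\|z\|_L\le1/16\})\ge e^{-2d/q}$.
\end{lemma}
\begin{proof}
Let $\Lambda=\{z:\|z\|_L\le40/R\}$. After scaling, the hypothesis shows that $\ball(5/\sqrt i)$ is covered by at most $2^{d/i}$ translates of $\Lambda$, for each $i\le q$. Put $i_t=\min(2^{t-1},q)$. We prove by induction that
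\[
\gamma(t\Lambda)\ge e^{-2d/i_t}\qquad(t\ge1).
\]
Since $\gamma(\ball(5))\ge1/2$, some translate of $\Lambda$ has measure at least $2^{-d-1}$. Lemma \ref{lem:gauss}(1) gives the case $t=1$.

Assume the claim for $t$ and let $i=i_{t+1}\le2i_t$. By Lemma \ref{lem:gauss}(2) and $i\le d$,
\[
\gamma\big(t\Lambda+\ball(5/\sqrt i)\big)\ge1-e^{4d/i-25d/(4i)}\ge\tfrac12 .
\]
This set is covered by at most $2^{d/i}$ translates of $(t+1)\Lambda$. By Lemma \ref{lem:gauss}(1), $\gamma((t+1)\Lambda)\ge2^{-1-d/i}\ge e^{-2d/i}$.

Now take $t=\lceil\log q\rceil+1\le\log d+2$. Then $i_t=q$ and $40t/R\le1/16$.
\end{proof}

To treat all norms together, we replace a small ball of the norm by a set from a fixed countable family. The cost of specifying that set is controlled by a packing number.

\begin{lemma}\label{lem:discrete}
There are families $\cs_1,\cs_2,\ldots$ of compact subsets of $\ball(2)$, with $|\cs_p|\le(65p)^{dp}$, such that for every norm with $P(256)=p$ some $S\in\cs_p$ satisfies
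\begin{equation}\label{eq:sandwich}
\{z\in\ball(2):\|z\|_L\le1/16\}\subset S\subset\{z:\|z\|_L\le1/2\}.
\end{equation}
\end{lemma}
\begin{proof}
Fix a Euclidean $\frac1{32}$-net of $\ball(p)$ with at most $(65p)^d$ points. Let $\cs_p$ consist of the sets
\[
S=\{z\in\ball(2):|\inner{a'_l,z}|\le1/8\text{ for }l=1,\ldots,p\},
\]
where $a'_1,\ldots,a'_p$ belong to the net.

Take a norm with $P(256)=p$ and let $\beta=\max_{\|z\|=1}\|z\|_L$. Some diameter of $\ball(256)$ has $L$-length $512\beta$, so $\beta\le p$. By scaling, $\ball(2)$ is covered by $L$-balls of radius $1/16$ around $p$ points $z_1,\ldots,z_p$. Choose $a_l$ such that $\inner{a_l,z_l}=\|z_l\|_L$ and $|\inner{a_l,z}|\le\|z\|_L$ for all $z$. Then $\|a_l\|\le\beta\le p$. Let $a'_l$ be a nearest net point, so that $|\inner{a_l-a'_l,z}|\le1/16$ on $\ball(2)$.

The first inclusion in \eqref{eq:sandwich} is now immediate. For the second, let $z\in S$ and pick $l$ with $\|z-z_l\|_L\le1/16$. Then
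\[
\|z\|_L\le\inner{a_l,z_l}+\tfrac1{16}\le\inner{a_l,z}+\tfrac18\le\inner{a'_l,z}+\tfrac3{16}\le\tfrac12 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dom}]
\emph{The random event.} Call a pair $(S,A)$, with $S\in\cs_p$ and $\emptyset\ne A\subset\XX$, \emph{admissible} if $\gamma(S)^{|A|}\ge e^{-3M}$. Call $g_s$ \emph{exceptional} for this pair if the Euclidean distance in $(\reals^d)^A$ from $g_s|_A$ to $S^A$ exceeds $4\sqrt n$. By Lemma \ref{lem:gauss}(2), for an admissible pair this has probability at most $e^{3M-4M}=e^{-M}$. The $g_s$ are independent, so the probability that at least $t$ of them are exceptional is at most $N^te^{-Mt}\le e^{-Mt/2}$.

Take $t=20p^2$. There are at most $2^M(65p)^{dp}\le e^{6Mp^2}$ pairs with $S\in\cs_p$. Hence, except with probability $\sum_pe^{-4Mp^2}=o(1)$,
\begin{equation}\label{eq:event}
\begin{gathered}
\text{for all $p$, every admissible pair with $S\in\cs_p$}\\
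\text{has fewer than $20p^2$ exceptional functions.}
\end{gathered}
\end{equation}
The rest of the proof is deterministic given \eqref{eq:event}.

\emph{Easy cases.} Fix a norm and a set $A$, and put
\[
m=|A|,\qquad Q=\NN_L(R\FF,m,1),\qquad p=P(256).
\]
It suffices to prove that $\NN_L(\GG,A,1)\le Q$. If $m\le16n$, this holds because $\GG|_A\subset(8\FF)|_A$. If $Q\ge N$, it holds because $|\GG|\le N$. If $p=1$, then one $L$-ball of radius $1/16$ contains $\ball(2)$, and one ball covers $\GG$. So assume that $m>16n$, $Q<N$ and $p\ge2$. Let $q=\lfloor m/n\rfloor$, so that $16\le q\le d$.

\emph{The norm gives an admissible pair.} Let $1\le i\le q$. Fix $in\le m$ points of $\XX$, and $P(R/\sqrt i)$ vectors of $\ball(R/\sqrt i)$ with pairwise $L$-distances at least $8$. Any function that maps these points to these vectors, and vanishes elsewhere, belongs to $R\FF$. By Lemma \ref{lem:count},
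\begin{equation}\label{eq:tensor}
P(R/\sqrt i)^{in/2}\le Q<2^{nd/2}.
\end{equation}
So the hypothesis of Lemma \ref{lem:small} holds. Take $S\in\cs_p$ as in \eqref{eq:sandwich}. Since $q\ge16$,
\[
\gamma(S)\ge e^{-2d/q}-e^{-d/2}\ge\tfrac12e^{-2d/q}.
\]
As $m\le M$ and $m\le17nq/16$, we get $\gamma(S)^m\ge2^{-M}e^{-17M/8}\ge e^{-3M}$. Thus $(S,A)$ is admissible.

\emph{The cover.} Suppose $g\in\GG$ is not exceptional. On $A$ we can write $g=e+f$, where $e(x)\in S$ for all $x$ and $\sum_{x\in A}\|f(x)\|^2\le16n$. Both $g$ and $e$ take values in $\ball(2)$, so $\|f(x)\|\le4$ and $f\in(4\FF)|_A$. Also $\|e(x)\|_L\le1/2$ by \eqref{eq:sandwich}. Giving each exceptional function its own ball, we obtain
\begin{equation}\label{eq:two}
\NN_L(\GG,A,1)\le\NN_L(4\FF,A,\tfrac12)+20p^2=\NN_L(8\FF,A,1)+20p^2 .
\end{equation}

We check that each term on the right is at most $Q/2$. Since $R/4\ge256$, the case $i=16$ of \eqref{eq:tensor} gives $Q\ge p^8\ge64p^2$. This handles the second term. For the first, let $f_0$ maximize $\|\cdot\|_{L,A}$ over $8\FF$, and call the maximum $\alpha$. If $\alpha\le1$, the first term is $1\le Q/2$. Otherwise the sets $2f_0+8\FF$ and $-2f_0+8\FF$ lie in $24\FF\subset R\FF$, and their distance is at least $2\alpha>2$. No ball of radius $1$ meets both, so $2\NN_L(8\FF,A,1)\le Q$.
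\end{proof}

The same proof works if $\|h\|_{L,A}$ is replaced by $\max_{x\in A}\|h(x)\|_L$. Indeed, Lemma \ref{lem:count} remains true for a larger seminorm, and the bound on $e(x)$ holds at every point. So \eqref{eq:twins} also holds for covers that must be accurate on the entire sample.

\subsection{Compressing the Random Class}

The decoder may depend on $\GG$. However, it has far fewer short strings than there are functions, so to most of the functions the short strings look as if they had been fixed in advance. Long strings can name a function exactly, and we limit their contribution through the variance. This last step is where the two definitions give different answers.

\begin{lemma}\label{lem:hard}
Fix $A\subset\XX$ of size $j\ge1$. With high probability the following holds. If a compressor for $\GG$ on $A$ has length $b$, averaged variance at most $1$ under the uniform distribution, and pointwise variance at most $V$ for some $V\ge1$, then
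\[
b+1\ge\min\Big(\frac j{128},\ \frac M{3200V}\Big).
\]
\end{lemma}
\begin{proof}
In this proof we view functions as vectors in $(\reals^d)^A$, with $\inner{f,g}=\sum_{x\in A}\inner{f(x),g(x)}$. Two events hold with high probability.
\begin{enumerate}
\item At least $3/4$ of the indices $s$ satisfy $g_s\in\GG$ and $\|g_s\|^2\ge j/2$. Each index fails with probability at most $Me^{-d/2}+8/(dj)=o(1)$, where the second term comes from Chebyshev's inequality. So Markov's inequality applies.
\item For every halfspace, the fraction of the $g_s$ that lie in it exceeds its Gaussian measure by at most $N^{-1/4}$. Indeed, for a family of VC dimension $v$ the expected largest deviation is $O(\sqrt{v\log N/N})$ \cite{VC}, and here $v=dj+1\le M^2+1$.
\end{enumerate}
Assume both, and consider any compressor. Call a string $w$ \emph{short} if $|w|\le M/10$, and \emph{long} otherwise. The halfspace of all $g$ that violate
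\begin{equation}\label{eq:short}
\inner{g,v_w}\le2\sqrt{\frac{|w|+1}d}\,\|v_w\|
\end{equation}
has Gaussian measure at most $e^{-2(|w|+1)}$. So the fraction of the $g_s$ that violate \eqref{eq:short} for some short $w$ is at most
\[
\sum_{l\ge0}2^le^{-2(l+1)}+2^{M/10+1}N^{-1/4}<\tfrac12 .
\]
Hence some $g\in\GG$ with $\|g\|^2\ge j/2$ satisfies \eqref{eq:short} for every short string. Let $w$ be the random string of this $g$, and let $\hat g=v_w$.

Summing the averaged variance bound over a basis of $\reals^d$ gives $\E\|\hat g\|^2\le4j+dj\le2dj$. By \eqref{eq:short} and Cauchy--Schwarz,
\[
\E\big[\inner{g,\hat g}\mathbf 1_{w\text{ short}}\big]\le2\sqrt{\frac{b+1}d}\sqrt{2dj}=\sqrt{8(b+1)j}.
\]
Next, $\Pr(w\text{ long})\le10b/M$, and
\[
\E\inner{g,\hat g}^2\le j\sum_{x\in A}\E\inner{g(x),\hat g(x)}^2\le j^2(16+4V)\le20Vj^2 .
\]
So $\E[\inner{g,\hat g}\mathbf 1_{w\text{ long}}]\le j\sqrt{200Vb/M}$. Since $\E\inner{g,\hat g}=\|g\|^2\ge j/2$,
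\[
\frac12\le\sqrt{\frac{8(b+1)}j}+\sqrt{\frac{200Vb}M}.
\]
One of the two terms is at least $1/4$, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Fix a set $A_0\subset\XX$ of size $\lceil\sqrt M\rceil$. Choose an outcome for which Theorem \ref{thm:dom} holds, and for which Lemma \ref{lem:hard} holds for both $\XX$ and $A_0$. Let
\[
\HH=\FF,\qquad\HH'=\FF\cup\tfrac1R\GG .
\]
Theorem \ref{thm:dom} at scale $R\varepsilon$ gives \eqref{eq:twins}.

For $f\in\FF$, the vector $f/\sqrt n$ lies in the unit ball of $\reals^{dM}$. Its $n$-sketch, multiplied by $\sqrt n$, has covariance at most $I$. Thus $\ADL^*(\HH)\lesssim n\log d$.

Lemma \ref{lem:hard} with $A=\XX$ and $V=1$ gives $\ADL^*(\GG)\gtrsim M$. Under the uniform distribution on $A_0$, averaged variance at most $1$ implies pointwise variance at most $|A_0|$. So the lemma with $j=V=|A_0|$ gives $\ADL(\GG)\gtrsim\sqrt M$.

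Finally, take a compressor for $\HH'$ of length $b$ and variance at most $1$, in either sense. Multiplying by $R$ and averaging $\lceil R^2\rceil$ copies gives such a compressor for $\GG$, of length at most $2\lceil R^2\rceil(b+1)$. Since $R\lesssim\log d$ and $\sqrt M/R^2\to\infty$, both lower bounds follow.
\end{proof}

\section{Matching Upper Bounds}

Fix $\HH\subset\ball^\XX$ and $A\subset\XX$ of size at most $m$, and let $\kappa=\kappa(\HH,m)$. The first assertion of Theorem \ref{thm:upper} is Lemma \ref{lem:kappa}. An $m$-sketch of $h|_A/\sqrt m$ shows that $\ADL(\HH,m)\lesssim m\log(2dm)$, so powers of $\log\kappa$ can be absorbed into $\tO$. By averaging, it is enough to build compressors of variance $\tO(1)$.

\subsection{Proof of Theorem \ref{thm:upper}: Pointwise Variance}

Recall that a real-valued class \emph{$\varepsilon$-shatters} a set if there are thresholds, one for each point, such that every pattern of being above or below them is realized with margin $\varepsilon$. We use the following bound of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH}. There is a universal $c>0$ such that for $0<\varepsilon\le1$, if a subclass of $[-1,1]^A$ does not $c\varepsilon$-shatter more than $k$ points, then it has a sup-norm $\varepsilon$-cover of log-size $O((k+1)\log^2(2|A|/\varepsilon))$.

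\begin{proof}
Consider the class of $i$-th coordinates of the functions in $\HH|_A$. If it $\varepsilon$-shatters $k$ points, then Lemma \ref{lem:count} at scale $\varepsilon/4$, with $Y=e_i^\top$, gives $k/2\le16\kappa/\varepsilon^2$. Let $T$ be the least integer with $4^T\ge m$. For $1\le t\le T$, the class therefore has a sup-norm $2^{-t}$-cover of log-size $\tO(4^t\kappa)$.

Given $f$ in this class, let $f_t$ be its approximation in the $t$-th cover, and let $f_0=0$. Send the increment $f_t-f_{t-1}$, thinned at rate $4^{-t}$. This has length $\tO(\kappa)$ and second moment at most $9$ at every point. The remainder $f-f_T$ has Euclidean norm at most $1$ in $\reals^A$, and we send a $1$-sketch of it. With independent randomness, the sum has pointwise variance at most $9T+1$.

Do this independently for the $d$ coordinates. The length is $\tO(\kappa d)$. At every point the covariance matrix is diagonal, with entries at most $9T+1$.
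\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}: Averaged Variance}

We may assume that the distribution is uniform. Indeed, given $\DD$, split $A$ into the sets $\{x:2^{-t-1}<\DD(x)\le2^{-t}\}$ for $0\le t<\lceil\log m\rceil$, and the set of remaining points. On each nonempty part $A'$ we have $\DD(x)\le2/|A'|$. Joining compressors for the uniform distributions on the parts loses a factor of $O(\log(2m))$ in length and in variance.

So let $\DD$ be uniform, and write $m=|A|$. Identify $h$ with the $d\times m$ matrix $W$ whose columns are $h(x)/\sqrt m$. The averaged variance of an estimator $\hat W$ is then $\|\E(\hat W-W)(\hat W-W)^\top\|$. It is at most $\|\E\hat W\hat W^\top\|$, which we call the \emph{second moment}.

\begin{definition}
For $\kappa\ge1$, a set $\WW$ of $d\times m$ matrices is \emph{$\kappa$-regular} if its members have Frobenius norm at most $1$ and, for every matrix $Y$ with $d$ columns and every $\varepsilon>0$, the set $Y\WW$ has a Frobenius $\varepsilon$-cover of log-size at most $\kappa\|Y\|_F^2/\varepsilon^2$.
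\end{definition}

The matrices of $\HH$ form a $\kappa(\HH,m)$-regular set. For $\varepsilon\le\|Y\|_F$ this is the definition of $\kappa$, and for larger $\varepsilon$ the ball around $0$ suffices.

Thinning is effective on matrices of small spectral norm, so the task is to remove the large singular values cheaply. We cannot afford to describe the left singular vectors. Instead we send a sketch $Y$ of them and use a cover in the seminorm $\|\cdot\|_Y$, which thus depends on the function being compressed. This locates the corresponding right singular vectors well enough. In the next two lemmas $K=\lceil\sqrt{\kappa d}\rceil$.

\begin{lemma}\label{lem:rows}
Let $\WW$ be $\kappa$-regular and let $1\le k\le K$ be an integer. For every $W\in\WW$ one can describe, using $\tO(k(K+\kappa))$ bits, an orthogonal projection $\Pi$ on $\reals^m$ of rank at most $2k$ such that $\|W(I-\Pi)\|^2\le2/k$.
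\end{lemma}
\begin{proof}
Let $J=\lceil\log k\rceil+1$ and $\lambda_t=(1+t/J)/k$. We build projections $0=\Pi_0,\Pi_1,\ldots,\Pi_J$ with increasing ranges. Write $W_t=W(I-\Pi_t)$, and let $k_t$ be the number of eigenvalues of $W_t^\top W_t$ that exceed $\lambda_t$. Since $\|W\|_F\le1$, we have $k_0\le k$. We will ensure that
\[
k_{t+1}\le k_t/2\qquad\text{and}\qquad\mathrm{rank}\,\Pi_{t+1}\le\mathrm{rank}\,\Pi_t+k_t .
\]
Then $k_J=0$, and $\Pi=\Pi_J$ is as required.

If $k_t=0$, set $\Pi_{t+1}=\Pi_t$. Otherwise let $U$ be the $k_t\times d$ matrix whose rows are the top $k_t$ left singular vectors of $W_t$. Replace each row by a $32JK$-sketch, and call the result $Y$. Then
\[
\E\|(Y-U)W_t\|_F^2\le\frac{k_t}{32JK},\qquad\E\|Y\|_F^2\le k_t\Big(1+\frac dK\Big).
\]
Put $\varepsilon^2=k_t/(8Jk)$. By Markov's inequality and $k\le K$, we can fix an outcome with
\[
\|(Y-U)W_t\|_F\le\varepsilon,\qquad\|Y\|_F^2\le4k_t\Big(1+\frac dK\Big).
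\]
For every $Y$ and $\varepsilon$, agree in advance on a smallest $\varepsilon$-cover of $Y\WW$. Choose $Z$ in this cover with $\|YW-Z\|_F\le\varepsilon$. Describing $k_t$ and $Y$ takes $\tO(kK)$ bits. The log-size of the cover is at most
\[
\frac{\kappa\|Y\|_F^2}{\varepsilon^2}\le32Jk\kappa\Big(1+\frac dK\Big)\le32Jk(\kappa+K).
\]
So all $J$ steps together fit within the claimed number of bits.

Let $\Pi_{t+1}$ project onto the span of the range of $\Pi_t$ and the rows of $Z$. Since $Z(I-\Pi_{t+1})=0$,
\[
UW_{t+1}=\big((U-Y)W_t+YW-Z\big)(I-\Pi_{t+1}),
\]
and hence $\|UW_{t+1}\|_F^2\le4\varepsilon^2=k_t/(2Jk)$. Now write
\[
W_{t+1}^\top W_{t+1}=(UW_{t+1})^\top(UW_{t+1})+W_{t+1}^\top(I-U^\top U)W_{t+1}.
\]
By its trace, the first term has at most $k_t/2$ eigenvalues above $1/(Jk)$. The second term has norm at most $\|(I-U^\top U)W_t\|^2\le\lambda_t$. So at most $k_t/2$ eigenvalues of the sum exceed $\lambda_t+1/(Jk)=\lambda_{t+1}$.
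\end{proof}

\begin{lemma}\label{lem:finite}
If $\WW$ is $\kappa$-regular and $\log|\WW|\le\kappa d$, then $\WW$ has a compressor of length $\tO(K+\kappa)$ and second moment $\tO(1)$.
\end{lemma}
\begin{proof}
Let $T=\lfloor\log K\rfloor$. For each $W$, fix the projections given by Lemma \ref{lem:rows} for $k=1,2,\ldots,2^T$ in powers of two. Let $\Pi_i$ project onto the sum of their ranges for $k\le2^i$, and let $\Pi_{-1}=0$. Then $\mathrm{rank}\,\Pi_i\le2^{i+2}$ and $\|W(I-\Pi_i)\|^2\le2^{1-i}$. Together, $\Pi_0,\ldots,\Pi_i$ are described by $\tO(2^i(K+\kappa))$ bits. We estimate the terms of
\[
W=\sum_{i=0}^TW(\Pi_i-\Pi_{i-1})+W(I-\Pi_T)
\]
independently.

For the $i$-th term, let $S_i$ be a $4^i$-sketch of $W$. Then $S_i(\Pi_i-\Pi_{i-1})$ is unbiased and takes $\tO(2^i(K+\kappa)+4^i)$ bits. For unit vectors $u,v$, the variance of $u^\top S_iv$ is at most $4^{-i}$. Summing over $v$ in an orthonormal basis of the range of $\Pi_i-\Pi_{i-1}$ gives
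\[
\E\|u^\top S_i(\Pi_i-\Pi_{i-1})\|^2\le\|W(I-\Pi_{i-1})\|^2+2^{i+2}4^{-i}\le8\cdot2^{-i}.
\]
Thin this estimator at rate $2^{-i}$. Its second moment becomes at most $8$. Its length becomes $\tO(K+\kappa)$, because $2^i\le K$.

The last term has squared spectral norm at most $4/K$, and it is determined by the index of $W$ in $\WW$. Send that index, thinned at rate $1/K$. The second moment is at most $4$, and the length is $O(1+\kappa d/K)=O(K)$.

By independence, the sum has second moment at most $\|W\|^2+8(T+1)+4$.
\end{proof}

It remains to reduce to finite sets by chaining.

\begin{proof}[Proof of the bound on $\ADL$ in Theorem \ref{thm:upper}]
Let $\WW$ be the $\kappa$-regular set of matrices of $\HH$, and let $T$ be the least integer with $4^T\ge m$. Regularity with $Y=I$ at scale $2^{-t-1}$ gives a Frobenius $2^{-t}$-cover $\WW_t\subset\WW$ of log-size at most $4^{t+1}\kappa d$. Let $W^{(t)}\in\WW_t$ be nearest to $W$. We estimate the terms of
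\[
W=W^{(0)}+\sum_{t=1}^T\big(W^{(t)}-W^{(t-1)}\big)+\big(W-W^{(T)}\big)
\]
independently. For $W^{(0)}$, apply Lemma \ref{lem:finite} to $\WW_0$ with parameter $4\kappa$.

For $t\ge1$ consider
\[
\Delta_t=\Big\{\tfrac{2^t}3\big(W^{(t)}-W^{(t-1)}\big):W\in\WW\Big\}\subset\tfrac{2^t}3(\WW-\WW).
\]
Its members have Frobenius norm at most $1$, and $\log|\Delta_t|\le5\cdot4^t\kappa d$. Scaled differences of the points of a $(3\varepsilon/2^{t+1})$-cover of $Y\WW$ form an $\varepsilon$-cover of $Y\Delta_t$, of log-size at most $4^t\kappa\|Y\|_F^2/\varepsilon^2$. So Lemma \ref{lem:finite} applies to $\Delta_t$ with parameter $5\cdot4^t\kappa$, and gives length $\tO(4^t\kappa+2^t\sqrt{\kappa d})$. Multiply its estimator by $3\cdot2^{-t}$ and thin at rate $4^{-t}$. We obtain an unbiased estimator of $W^{(t)}-W^{(t-1)}$ with second moment $\tO(1)$ and length $\tO(\kappa+\sqrt{\kappa d})$.

Finally, $\sqrt m\,(W-W^{(T)})$ has Frobenius norm at most $1$. Its $1$-sketch, divided by $\sqrt m$, estimates the last term with averaged variance at most $1$.

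There are $O(\log(2m))$ terms. Their sum has averaged variance $\tO(1)$ and length $\tO(\kappa+\sqrt{\kappa d})$, as required.
\end{proof}

\end{document}
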